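\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\oF}{\overline{\mathbf F}}
\newcommand{\oG}{\overline{\mathbf G}}
\newcommand{\D}{\mathbf D}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\op}{o_{\mathbf P}}
\newcommand{\Op}{O_{\mathbf P}}
\newcommand{\toP}{\overset{\mathbf P}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal D}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Tail product-limit process for truncated data with arbitrary tail indices: sharp weighted Gaussian approximation and stable limits}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
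\end{center}

\bigskip

\noindent\textbf{Abstract}\medskip

\noindent The weighted Gaussian approximation to the tail product-limit process of randomly right-truncated Pareto-type data is known when the truncating variable has the heavier tail. We extend it to every pair of tail indices, under first-order regular variation only: the process is Gaussian up to a single random multiple of the excess distribution function. For power tails, a necessary and sufficient condition on the weight is given. In the two new regimes, the exact uniform rate is found, with a Brownian limit when the indices are equal and a stable limit otherwise. The limit laws of the associated Hill-type estimator follow, together with a tail index estimator that is asymptotically normal at the usual rate in all regimes.

\section{\textbf{Introduction}}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables (rv's) with continuous distribution functions (df's) $\bF$ and $\bG$. Under random right truncation, a copy of $(\mathbf X,\mathbf Y)$ is recorded only if $\mathbf X\le\mathbf Y$. Such data arise in astronomy, survival analysis and insurance. We assume throughout that $\oF:=1-\bF$ and $\oG:=1-\bG$ are regularly varying: for some $\gamma_1,\gamma_2>0$ and all $x>0$,
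\begin{equation}\label{RV}
\lim_{z\to\infty}\frac{\oF(xz)}{\oF(z)}=x^{-1/\gamma_1}=:r(x)\quad\text{and}\quad\lim_{z\to\infty}\frac{\oG(xz)}{\oG(z)}=x^{-1/\gamma_2}.
\end{equation}
We work conditionally on the number $n$ of recorded pairs. The observations $(X_i,Y_i)$, $1\le i\le n$, are then independent and identically distributed. With $p:=\PP(\mathbf X\le\mathbf Y)$, we have
\[
F(z):=\PP(X_1\le z)=p^{-1}\int_0^z\oG\,d\bF,\qquad C(z):=\PP(X_1\le z\le Y_1)=p^{-1}\bF(z)\oG(z),
\]
and $\Lambda(z):=-\log\bF(z)=\int_z^\infty dF/C$. Put
\[
\gamma:=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad\theta:=\frac{\gamma}{\gamma_2},\qquad\rho:=\frac{\gamma}{\gamma_1}=1-\theta,\qquad\kappa:=\frac{1/2-\theta}{\gamma}=\frac1{2\gamma_1}-\frac1{2\gamma_2}.
\]
Karamata's theorem gives $\overline F\sim p^{-1}\rho\,\oF\,\oG$, so the observed tail $\overline F:=1-F$ has tail index $\gamma$. The conditions $\gamma_1<\gamma_2$, $\theta<1/2$ and $\kappa>0$ are equivalent.\medskip

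\noindent Let $C_n(z):=n^{-1}\sum_{i=1}^n\mathbf 1(X_i\le z\le Y_i)$. In all that follows, $\bF_n(z)$ is either of the estimators
\[
\prod_{i:X_i>z}\exp\Big\{-\frac1{nC_n(X_i)}\Big\}\qquad\text{or}\qquad\prod_{i:X_i>z}\Big\{1-\frac1{nC_n(X_i)}\Big\},
\]
associated with Woodroofe (1985) and Lynden-Bell (1971) respectively. Let $k=k_n$ be integers with
\begin{equation}\label{K}
k\to\infty\quad\text{and}\quad k/n\to0\quad\text{as }n\to\infty,
\end{equation}
and let $T:=X_{n-k:n}$ be the $(k+1)$th largest of the $X_i$. Set
\[
P_n(x):=\frac{\oF_n(xT)}{\oF_n(T)},\quad r_n(x):=\frac{\oF(xT)}{\oF(T)},\quad\D_n:=\sqrt k\,(P_n-r),\quad\D_n^*:=\sqrt k\,(P_n-r_n).
\]
Here $\D_n$ is the tail product-limit process of Benchaira, Meraghni and Necir (2016a), and $\D_n^*$ is the same process with its bias removed. Their Theorem 2.1 approximates $\D_n$ by a Gaussian process and a drift, uniformly on $x\ge x_0>0$, with weight $x^{\kappa-\xi}$ for small $\xi>0$. It assumes that $\gamma_1<\gamma_2$ and that both $\bF$ and $\bG$ satisfy second-order conditions with negative parameters.\medskip

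\noindent Haouas, Necir, Meraghni and Brahimi (2016) carried this approximation over to the Lynden-Bell estimator, under the same assumptions and the additional requirement $k^{1+\gamma_1/(2\gamma)}/n\to0$. Benchaira, Meraghni and Necir (2016b) applied it to kernel estimation, and Mancer, Necir and Benchaira (2021) gave a version with a parametric model for $\bG$. Tail index estimation under random truncation began with Gardes and Stupfler (2015), who combined two Hill estimators. Worms and Worms (2016) proved the asymptotic normality of a Lynden-Bell integral with a deterministic threshold. They need no second-order condition on $\bG$, but they also assume $\gamma_1<\gamma_2$ and suggest that this cannot be avoided. Under random censoring there is a similar barrier, which Necir, Guesmia and Meraghni (2026) bypass by powering and trimming the process. We know of no approximation to $\D_n$ when $\gamma_1\ge\gamma_2$.\medskip

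\noindent Our aim is to describe the unmodified process for all $\gamma_1$ and $\gamma_2$. Section 2 shows that the weighted Gaussian approximation always holds once one scalar rv is separated out. It also determines the admissible weights and the limit behavior of that rv. Section 3 draws the consequences for the estimation of $\gamma_1$. Section 4 contains the proofs, which rely on four lemmas given in the Appendix.

\section{\textbf{Main results}}

\noindent Two further conditions appear in some of the statements. The first is that, for some $c_1,c_2>0$,
\begin{equation}\label{P}
\oF(z)\sim c_1z^{-1/\gamma_1}\quad\text{and}\quad\oG(z)\sim c_2z^{-1/\gamma_2}\quad\text{as }z\to\infty.
\end{equation}
The second serves only to describe the bias. It asks for some $\tau_1\le0$ and a function $A$, tending to zero and ultimately of constant sign, such that for $x>0$
\begin{equation}\label{SO}
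\lim_{z\to\infty}\frac{\oF(xz)/\oF(z)-r(x)}{A(z)}=b(x):=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1}.
\end{equation}
The last fraction is read as $\gamma_1^{-2}\log x$ when $\tau_1=0$. Let $Q(u):=\inf\{z:F(z)\ge1-u\}$ and $a_k:=Q(k/n)$. The assumptions of Benchaira et al.\ (2016a) imply both \eqref{P} and \eqref{SO}, and their $\mathbf A_0(n/k)$ is asymptotic to $A(a_k)$.\medskip

\noindent Each approximation below takes place on a suitable probability space carrying the limit process and, for each $n$, a copy of the sample. For a standard Wiener process $W$ on $[0,\infty)$, define the oriented integral
\[
\Delta(x):=\rho\int_1^{x^{-1/\gamma}}s^{-\theta}\,dW(s),\qquad x>0,
\]
which exists for all $\gamma_1,\gamma_2$. Define also
\[
\zeta_n:=\rho\int_0^1s^{-\theta}dW(s)\ \text{ if }\gamma_1<\gamma_2,\qquad\zeta_n:=\sqrt k\,\frac{\oF_n(T)-\oF(T)}{\bF(T)\,\oF_n(T)}\ \text{ if }\gamma_1\ge\gamma_2.
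\]

\begin{theorem}\label{T1}
Assume \eqref{RV} and \eqref{K}, with arbitrary $\gamma_1,\gamma_2>0$, and fix $x_0>0$. There is a standard Wiener process $W$ with the following properties.

\smallskip\noindent(i) For every $\xi>0$, the weight $w(x)=x^{\kappa-\xi}$ satisfies
\begin{equation}\label{main}
\sup_{x\ge x_0}w(x)\big|\D_n^*(x)-\Delta(x)-\zeta_n\{1-r_n(x)\}\big|\toP0.
\end{equation}

\noindent(ii) Assume \eqref{P}, and let $w(x)=x^\kappa/\ell(x)$ with $\ell$ positive and nondecreasing. Then \eqref{main} holds if and only if, as $x\to\infty$,
\begin{equation}\label{weight}
\begin{cases}
\ell(x)/\sqrt{\log\log x}\to\infty&\text{when }\gamma_1\ne\gamma_2,\\
W(\log x)/\ell(x)\to0\text{ almost surely}&\text{when }\gamma_1=\gamma_2.
\end{cases}
\end{equation}
If \eqref{weight} fails, then \eqref{main} fails for every coupling of the samples with $W$.

\smallskip\noindent(iii) Assume \eqref{SO} and $\sqrt kA(a_k)=O(1)$. For every weight admitted by (i) or (ii),
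\[
\sup_{x\ge x_0}w(x)\big|\D_n(x)-\Delta(x)-\zeta_n(1-x^{-1/\gamma_1})-\sqrt kA(a_k)\,b(x)\big|\toP0.
\]
\end{theorem}

\begin{remark}
For $\gamma_1<\gamma_2$, integration by parts shows that $\Delta(x)+\zeta_n(1-x^{-1/\gamma_1})$ is the process $\mathbf\Gamma(x;W)$ of Benchaira et al.\ (2016a). Thus (iii) contains their Theorem 2.1. In their range of indices it also removes the second-order condition on $\bG$ and allows $\tau_1=0$. Under their assumptions it replaces the polynomial loss $x^{-\xi}$ by the optimal one. For the Lynden-Bell estimator it removes the restriction on $k$ of Haouas et al.\ (2016). Part (ii) is an analogue of the theorem of O'Reilly (1974) on weighted uniform empirical processes.
\end{remark}

\noindent It remains to describe $\zeta_n$ when $\gamma_1\ge\gamma_2$. Since the weights then vanish at infinity, we also want an unweighted approximation. Put
\[
h(u):=\frac1{C(Q(u))},\qquad h_n(s):=\frac{h(ks/n)}{h(k/n)},\qquad s_n(x):=\frac nk\overline F(xT).
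\]
If $\gamma_1=\gamma_2$, let $Z$ be a standard Wiener process on $[0,1]$, let $Z_*:=Z(1)$, and set
\[
v_n^2:=\int_{1/k}^1h_n^2(u)\,du,\quad\sigma_n(s):=v_n^{-2}\int_0^sh_n^2(u)\mathbf 1_{[1/k,1]}(u)\,du,\quad t_n(x):=\sigma_n(s_n(x)).
\]
If $\gamma_1>\gamma_2$, let $\Pi_1<\Pi_2<\dots$ be the points of a unit rate Poisson process, and set
\[
Z(t):=\sum_{i:\Pi_i<t}\Pi_i^{-\theta}-\frac{t^\rho}\rho\quad(t\ge0),\qquad v_n:=\frac{h_n(1/k)}{\sqrt k},\qquad t_n(x):=\Pi_{n+1}\overline F(xT).
\]
In this case $Z_*:=\lim_{t\to\infty}Z(t)$ exists almost surely, by martingale convergence and $\int_1^\infty t^{-2\theta}dt<\infty$. It is a centered stable rv of index $1/\theta=1+\gamma_2/\gamma_1\in(1,2)$, with L\'evy measure $\theta^{-1}y^{-1-1/\theta}dy$ on $(0,\infty)$.

\begin{theorem}\label{T2}
Assume \eqref{RV} and \eqref{K} with $\gamma_1\ge\gamma_2$, and fix $x_0>0$. Then $v_n\to\infty$, and on a suitable probability space
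\[
\frac{\zeta_n}{\rho v_n}\toP Z_*\qquad\text{and}\qquad\sup_{x\ge x_0}\Big|\frac{\D_n^*(x)}{\rho v_n}-Z(t_n(x))+x^{-1/\gamma_1}Z_*\Big|\toP0.
\]
Under \eqref{P}, $v_n\sim\sqrt{\log k}$ if $\gamma_1=\gamma_2$, and $v_n\sim k^{\theta-1/2}$ if $\gamma_1>\gamma_2$.
\end{theorem}

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T2}, for each $x>0$,
\[
\frac{\D_n^*(x)}{v_n}\toD\rho(1-x^{-1/\gamma_1})Z_*,\qquad\text{and}\qquad\frac1{v_n}\sup_{y\ge1}|\D_n^*(y)|\toD\rho\sup_t|Z(t)|.
\]
Consequently, under \eqref{RV} and \eqref{K}, for any $x\ne1$ the sequence $\D_n^*(x)$ is bounded in probability if and only if $\gamma_1<\gamma_2$.
\end{corollary}

\section{\textbf{Tail index estimation}}

\noindent The Hill-type estimator of Benchaira et al.\ (2016a) is
\[
\widehat\gamma_1:=\frac1{\oF_n(T)}\int_{(T,\infty)}\log\frac zT\,d\bF_n(z)=\int_1^\infty x^{-1}P_n(x)\,dx.
\]
They showed that it is asymptotically normal at rate $\sqrt k$ when $c:=\gamma_1/\gamma_2<1$, with variance $\sigma^2=\gamma^2(1+c)(1+c^2)/(1-c)^3$. Theorem \ref{T2} settles the other cases.

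\begin{theorem}\label{T3}
Assume \eqref{K}, \eqref{P} and \eqref{SO}, with $\gamma_1\ge\gamma_2$ and $\sqrt kA(a_k)=O(v_n)$. Then
\begin{align*}
\frac{\sqrt k}{(\log k)^{3/2}}(\widehat\gamma_1-\gamma_1)&\toD\mathcal N\Big(0,\frac{\gamma_1^2}{48}\Big)&&\text{if }\gamma_1=\gamma_2,\\
\frac{k^{\gamma_2/(\gamma_1+\gamma_2)}}{\log k}(\widehat\gamma_1-\gamma_1)&\toD\frac{\gamma^2}{\gamma_1}Z_*&&\text{if }\gamma_1>\gamma_2.
\end{align*}
\end{theorem}

\noindent Theorem \ref{T1} shows how to recover the rate $\sqrt k$: one needs a functional that decays fast enough and annihilates $1-x^{-1/\gamma_1}$. Let $\beta_n$ be any consistent estimator of $1/\gamma_2$, for instance the reciprocal of a Hill estimator based on the $Y_i$. Define
\[
H_n:=\frac{\int_{(T,\infty)}(z/T)^{-\beta_n}\log(z/T)\,d\bF_n(z)}{\int_{(T,\infty)}(z/T)^{-\beta_n}\,d\bF_n(z)},\qquad\widetilde\gamma_1:=\frac{H_n}{1-\beta_nH_n}.
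\]
The idea of damping the largest observations by a power is borrowed from work on censored data; see Beirlant, Worms and Worms (2019) and Necir et al.\ (2026).

\begin{theorem}\label{T4}
Assume \eqref{RV}, \eqref{K} and \eqref{SO}, with arbitrary $\gamma_1,\gamma_2>0$. If $\sqrt kA(a_k)\to\lambda\in\mathbb R$ and $\beta_n\toP1/\gamma_2$, then
\[
\sqrt k(\widetilde\gamma_1-\gamma_1)\toD\mathcal N\Big(\frac{\lambda(1-\tau_1)}{(1-\rho\tau_1)^2},\ \gamma_1^2\Big(1+\frac{\gamma_1}{\gamma_2}\Big)^2\Big).
\]
\end{theorem}

\begin{remark}
For $c<1$, this variance equals $\sigma^2(1-c^2)^3/(1+c^2)<\sigma^2$. On the other hand, for $\tau_1<0$ the bias factor exceeds the factor $1/(1-\tau_1)$ of $\widehat\gamma_1$. The estimator of Gardes and Stupfler (2015) has the same variance as $\widetilde\gamma_1$ when $\gamma_2$ is estimated with error $\op(k^{-1/2})$. Here no rate is required of $\beta_n$.
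\end{remark}

\section{\textbf{Proofs}}

\noindent We may assume $x_0\le1$, and we put $M:=2x_0^{-1/\gamma}$. The letter $K$ denotes a constant that may change from line to line. In inequalities involving $\epsilon$, the number $\epsilon>0$ is as small as we please and $K$ may depend on it.

The rv's $U_i:=\overline F(X_i)$ are independent and uniform on $(0,1)$. Almost surely $X_i=Q(U_i)$, and $X_i>z$ if and only if $U_i<\overline F(z)$. Let $S_i:=nU_i/k$ and, for $0\le s\le M$,
\[
\alpha_n(s):=\sqrt k\Big\{\frac1k\sum_{i=1}^n\mathbf 1(S_i<s)-s\Big\},\qquad V_n(s):=\int_{(0,s)}h_n\,d\alpha_n.
\]
For $0<\delta<1$, the event $\Omega_\delta:=\{\min_iS_i>\delta/k\}$ has probability at least $1-\delta$.

We have $s_n(1)=S_{k+1:n}\toP1$ and $T/a_k\toP1$. Hence $s_n(x)\toP x^{-1/\gamma}$ and $r_n(x)\toP r(x)$, uniformly on $x\ge x_0$. By Potter's bounds, with probability tending to one, for all $x\ge x_0$,
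\begin{equation}\label{pot}
s_n(x)\le M,\quad K^{-1}x^{-1/\gamma-\epsilon}\le s_n(x)\le Kx^{-1/\gamma+\epsilon},\quad r_n(x)\le Kx^{-1/\gamma_1+\epsilon}.
\end{equation}
Under \eqref{P}, these bounds hold with $\epsilon=0$.

Let $L:=-\log\bF_n-\Lambda$ and $\pi_n:=(k/n)h(k/n)$; note that $\pi_n\to0$ by Lemma \ref{L1}. Lemma \ref{L4} provides a process $\widehat V_n$ with $\widehat V_n(0)=0$ and a random measure $R_n$ carried by the $S_i$. With probability tending to one,
\begin{equation}\label{LV}
\sqrt k\,L(xT)=\pi_n\widehat V_n(s_n(x)),\qquad x\ge x_0.
\end{equation}
The increment of $\widehat V_n-V_n$ over any interval is bounded in absolute value by the $R_n$-mass of that interval, and
\begin{equation}\label{ER}
\E R_n(ds)\le3\pi_n^{1/2}h_n^{3/2}(s)\,ds.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Take $W$ from Lemma \ref{L2}. Let $\iota:=0$ if $\theta<1/2$ and $\iota:=1$ otherwise, and put
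\[
N_n(s):=\widehat V_n(s)-\widehat V_n(\iota),\quad I(s):=\int_\iota^su^{-\theta}dW(u),\quad q(s):=\{s\log\log(e^e\vee s^{-1})\}^{1/2}.
\]

\smallskip\noindent\emph{Step 1: a global bound.} We show that
\begin{equation}\label{glob}
\sup_{0<s\le M}\frac{|N_n(s)|+|I(s)|}{s^{-\theta-\epsilon}q(s)}=\Op(1),
\end{equation}
and that $\epsilon=0$ is allowed if \eqref{P} holds and $\theta\ne1/2$.

Since $\theta-1/2-3\theta/2>-1$, inequality \eqref{ER} and Lemma \ref{L1} give
\[
\omega_n:=\int_0^Mu^{\theta-1/2}R_n(du)=\Op(\pi_n^{1/2})=\op(1).
\]
For $u$ between $s$ and $\iota$ we have $u^{\theta-1/2}\ge K^{-1}s^{\theta-1/2}$. Therefore
\begin{equation}\label{rem}
\Big|N_n(s)-\int_\iota^sh_n\,d\alpha_n\Big|\le K\omega_ns^{1/2-\theta},\qquad0<s\le M.
\end{equation}
Next, integrate by parts and use Lemmas \ref{L1} and \ref{L2}. Over any subinterval of $[u/2,u]$, the integrals of $h_n\,d\alpha_n$ and of $t^{-\theta}dW(t)$ are bounded by $\Op(1)u^{-\theta-\epsilon}q(u)$, uniformly in $u\le M$. Sum these bounds over the dyadic blocks between $s$ and $\iota$. The exponent $1/2-\theta-\epsilon$ is positive when $\iota=0$ and negative when $\iota=1$. In both cases the sum is at most a constant times the term at $s$, which proves \eqref{glob}.

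\smallskip\noindent\emph{Step 2: approximation away from zero.} Fix $0<a<1$ and write
\[
\int_a^sh_n\,d\alpha_n-\int_a^su^{-\theta}dW=\int_a^s(h_n(u)-u^{-\theta})\,d\alpha_n(u)+\int_a^su^{-\theta}d(\alpha_n-W)(u).
\]
The first term on the right is $\op(1)$ uniformly on $[a,M]$, by Lemmas \ref{L1} and \ref{L3}. So is the second, by integration by parts and \eqref{MZ}. When $\iota=0$, the contribution of $(0,a)$ is bounded through \eqref{glob}, and this bound vanishes as $a\downarrow0$. Together with \eqref{rem}, this gives in all cases
\begin{equation}\label{loc}
\sup_{a\le s\le M}|N_n(s)-I(s)|\toP0\qquad\text{for every }a>0.
\end{equation}

\smallskip\noindent\emph{Step 3: the denominator.} By \eqref{glob},
\[
\sup_{\delta/k\le s\le M}|N_n(s)|=\Op\big(k^{\max(\theta-1/2,0)+2\epsilon}\big)=\op(\sqrt k).
\]
On $\Omega_\delta$ we have $|\widehat V_n(s)|=\sqrt k\int_0^sh_n=o(\sqrt k)$, uniformly in $s\le\delta/k$. For larger $s$, write $\widehat V_n(s)=N_n(s)-N_n(\delta/k)+\widehat V_n(\delta/k)$. As $\delta$ is arbitrary, $\sup_{s\le M}|\widehat V_n(s)|=\op(\sqrt k)$, and \eqref{LV} gives $\sup_{x\ge x_0}|L(xT)|=\op(\pi_n)$.

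Moreover $\oF(T)\sim\Lambda(T)=\pi_n\int_0^{s_n(1)}h_n$, and the last integral tends to $1/\rho$ in probability. Since $\oF_n-\oF=\bF\,(1-e^{-L})$, we obtain
\begin{equation}\label{den}
\oF_n(T)/\pi_n\toP1/\rho\qquad\text{and}\qquad\zeta_n=\op(\sqrt k).
\end{equation}

\smallskip\noindent\emph{Step 4: two exact identities.} The relations $\oF(xT)=r_n(x)\oF(T)$ and $\bF(xT)-r_n(x)\bF(T)=1-r_n(x)$ give
\begin{align*}
\oF_n(T)\{P_n(x)-r_n(x)\}&=\bF(xT)(1-e^{-L(xT)})-r_n(x)\bF(T)(1-e^{-L(T)})\\
&=\bF(xT)(e^{-L(T)}-e^{-L(xT)})+\{1-r_n(x)\}(1-e^{-L(T)}).
\end{align*}
By \eqref{LV} and Step 3, the first line yields
\begin{equation}\label{I}
\D_n^*(x)=\rho\,\eta_n(x)\widehat V_n(s_n(x))-\rho\,r_n(x)\eta_n(1)\widehat V_n(s_n(1)).
\end{equation}
When $\theta\ge1/2$ we have $\zeta_n=\sqrt k(1-e^{-L(T)})/\oF_n(T)$, and the second line yields
\begin{equation}\label{II}
\D_n^*(x)-\zeta_n\{1-r_n(x)\}=\rho\,\eta_n'(x)\{N_n(s_n(x))-N_n(s_n(1))\}.
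\end{equation}
Here $\eta_n$ and $\eta_n'$ tend to $1$ in probability, uniformly on $x\ge x_0$. It matters that $\zeta_n$, which is unbounded, carries no factor $1+\op(1)$ in \eqref{II}.

Let $\mathcal E_n(x)$ be the expression inside the absolute value in \eqref{main}. By \eqref{loc}, $N_n(s_n(1))=I(1)+\op(1)$. If $\theta<1/2$, use \eqref{I}, the bound $r_n(x)\le Kx^{-\kappa}$ and the identity
\[
\Delta(x)+\zeta_n\{1-r_n(x)\}=\rho\{I(x^{-1/\gamma})-r_n(x)I(1)\}.
\]
If $\theta\ge1/2$, use \eqref{II}, $I(1)=0$ and $\kappa\le0$. In both cases, uniformly on $x\ge x_0$,
\begin{equation}\label{En}
\mathcal E_n(x)/\rho=(1+\op(1))N_n(s_n(x))-I(x^{-1/\gamma})+\op(1)\,x^{-\kappa}.
\end{equation}

\smallskip\noindent\emph{Step 5: part (i) and sufficiency in (ii).} By \eqref{loc}, \eqref{En} and the continuity of $I$, we have $\mathcal E_n\toP0$ uniformly on every interval $[x_0,x_1]$. All our weights satisfy $w(x)\le Kx^\kappa$. It is therefore enough to show that
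\[
J_n(x_1):=\sup_{x\ge x_1}w(x)\big\{|N_n(s_n(x))|+|I(x^{-1/\gamma})|\big\}
\]
tends to zero in probability when first $n\to\infty$ and then $x_1\to\infty$.

For $w(x)=x^{\kappa-\xi}$, the bounds \eqref{pot} and \eqref{glob} with small $\epsilon$ give $J_n(x_1)\le\Op(1)x_1^{-\xi/2}$. This proves (i). Under \eqref{P} with $\theta\ne1/2$, we take $\epsilon=0$ and get
\[
J_n(x_1)\le\Op(1)\sup_{x\ge x_1}\sqrt{\log\log x}/\ell(x),
\]
which vanishes under \eqref{weight}.

Now assume \eqref{P} and $\theta=1/2$. Integration by parts on dyadic blocks and \eqref{MZ} give
\[
\sup_{1/k\le s\le1}\Big|\int_s^1h_n\,d(\alpha_n-W)\Big|\le\Op(1)\sum_{0\le j\le\log_2k}\Big\{\Big(\frac{2^j}k\Big)^{1/4}+\Big(\frac k{2^jn}\Big)^{1/2}\Big\}=\Op(1).
\]
Also $\sup_{s\le1/k}|V_n(s)|=\Op(1)$ by Lemma \ref{L3}. There is a standard Wiener process $W_n'$ such that $\int_s^1h_n\,dW=W_n'(\int_s^1h_n^2)$, and $\int_s^1h_n^2\le K\log(1/s)$. With \eqref{pot} and \eqref{rem}, it follows that uniformly on $x\ge2$
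\[
|N_n(s_n(x))|\le\Op(1)+\sup_{t\le K\log x}|W_n'(t)|.
\]
Condition \eqref{weight} forces $\ell\to\infty$. Since $\ell$ is monotone, it then gives $\sup_{t\le\log x}|W(t)|=o(\ell(x))$ almost surely. By Brownian scaling the same holds with $K\log x$ in place of $\log x$. Finally, the law of $W_n'$ does not depend on $n$, and the process $I(x^{-1/\gamma})$, $x\ge1$, has the law of $\gamma^{-1/2}W(\log x)$. Thus $J_n(x_1)$ vanishes as required.

\smallskip\noindent\emph{Step 6: necessity in (ii).} Consider any coupling, and put $\Xi(y):=e^{\kappa y}I(e^{-y/\gamma})$ for $y\ge0$. If $\theta=1/2$, then $\Xi$ is a multiple of a Wiener process. If $\theta<1/2$, it is a stationary Ornstein--Uhlenbeck process with correlation function $e^{-|\kappa y|}$. If $\theta>1/2$, it becomes such a process after subtracting the vanishing term $e^{\kappa y}\int_1^\infty u^{-\theta}dW$. In all cases $\Xi$ is almost surely unbounded.

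For fixed $n$ and $x\to\infty$, we have $P_n(x)=0$ eventually and $r_n(x)=O(x^{-1/\gamma_1})$. Hence
\[
x^\kappa\mathcal E_n(x)=-\rho\,\Xi(\log x)+O(1)\qquad\text{as }x\to\infty.
\]
If $\ell$ is bounded, the supremum in \eqref{main} is therefore infinite. Otherwise it is at least $\rho\limsup_{y\to\infty}|\Xi(y)|/\ell(e^y)$, whose law does not depend on $n$. So \eqref{main} implies $\ell\to\infty$ and $\Xi(y)/\ell(e^y)\to0$ almost surely. For $\theta=1/2$ this is \eqref{weight}.

For $\theta\ne1/2$, the monotonicity of $\ell$ gives $\max_{0\le j\le y}|\Xi(j)|=o(\ell(e^y))$, the maximum being over integers. Up to vanishing terms, the rv's $\Xi(j)-e^{-|\kappa|}\Xi(j-1)$ are independent with a common nondegenerate normal law. Their maximum over $1\le j\le y$ is thus almost surely asymptotic to a positive multiple of $\sqrt{\log y}$. Hence $\ell(e^y)/\sqrt{\log y}\to\infty$.

\smallskip\noindent\emph{Step 7: part (iii).} Under \eqref{SO}, $|A|$ is regularly varying, and the convergence in \eqref{SO} is uniform on $x\ge x_0$ after multiplication by $x^{1/\gamma_1-\epsilon}$ (de Haan and Ferreira, 2006, Theorem 2.3.9). Since $T/a_k\toP1$,
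\begin{equation}\label{bias}
r_n(x)-r(x)=A(a_k)\{b(x)+\op(1)x^{-1/\gamma_1+\epsilon}\},\qquad\text{uniformly on }x\ge x_0.
\end{equation}
The remainder in (iii) equals
\[
\mathcal E_n+\sqrt k\{r_n-r-A(a_k)b\}-\zeta_n(r_n-r).
\]
As $\kappa<1/\gamma_1$ and $\zeta_n=\op(\sqrt k)$, the last two terms are $\op(1)x^{-\kappa}$ uniformly. This completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

We first reduce the problem to $V_n$, which is a centered sum of extreme values of the rv's $h(U_i)$. The normal and stable limits of such sums, and their treatment by Poisson integrals, go back to Cs\"org\H o, Cs\"org\H o, Horv\'ath and Mason (1986) and Cs\"org\H o and Mason (1986). We prove the uniform version needed here.

Put $d_n:=k^{-1/2}h_n(1/k)$ and $g_n(t):=h(t/n)/h(1/n)$, so that $h_n(t/k)=\sqrt k\,d_ng_n(t)$. By Lemma \ref{L1} and Potter's bounds, $g_n(t)\to t^{-\theta}$ locally uniformly on $(0,\infty)$, and
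\begin{equation}\label{g}
g_n(t)\le Kt^{-\theta}\max(t^\epsilon,t^{-\epsilon})\quad(0<t\le Mk),\qquad\int_{t/k}^{t'/k}h_n^2=d_n^2\int_t^{t'}g_n^2.
\end{equation}
If $\theta>1/2$, then $v_n=d_n=k^{\theta-1/2+o(1)}\to\infty$. If $\theta=1/2$, Fatou's lemma applied to $h_n^2$ and to $g_n^2$ gives $v_n\to\infty$ and $v_n/d_n\to\infty$. Under \eqref{P}, $s^\theta h_n(s)\to1$ uniformly on $(0,M]$, which gives the stated equivalents of $v_n$.

In both cases $\int_{\delta/k}^Mh_n^2=O(v_n^2)$. Lemma \ref{L3} and \eqref{g} then give $\sup_{s\le M}|V_n(s)|=\Op(v_n)$. By \eqref{ER} and the Cauchy--Schwarz inequality,
\[
\E R_n[\delta/k,M]\le3\pi_n^{1/2}\Big(\int_{\delta/k}^Mh_n^2\Big)^{1/2}\Big(\int_0^Mh_n\Big)^{1/2}=o(v_n).
\]
On $\Omega_\delta$ the measure $R_n$ has no mass below $\delta/k$, so $R_n(0,M]=\op(v_n)$. Lemma \ref{L3} also shows that the oscillation of $V_n$ on $[1/2,M]$ is $\Op(1)$. From \eqref{LV}, \eqref{den} and \eqref{I} we conclude that
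\begin{equation}\label{red}
|\zeta_n/\rho-V_n(1)|+\sup_{x\ge x_0}|\D_n^*(x)/\rho-V_n(s_n(x))+r(x)V_n(1)|=\op(v_n).
\end{equation}

\smallskip\noindent\emph{The case $\theta=1/2$.} The oscillations of $V_n$ on $[0,1/k]$ and on $[1,M]$ are $\Op(d_n)$ and $\Op(1)$, hence $\op(v_n)$. The map $\sigma_n$ is an increasing homeomorphism of $[1/k,1]$ onto $[0,1]$. Let $Z_n$ be the right-continuous version of
\[
t\mapsto v_n^{-1}\{V_n(\sigma_n^{-1}(t))-V_n(1/k)\},\qquad0\le t\le1.
\]
It is a sum of $n$ independent centered terms, each bounded by $Kd_n/v_n\to0$. Its covariance is $\min(t,t')+O(k/(nv_n^2))$. By Lindeberg's theorem, its finite-dimensional laws converge to those of a standard Wiener process.

For tightness, let $f,g$ have disjoint supports, and put $\bar f_i:=f(S_i)-\E f(S_i)$ and $\bar g_i:=g(S_i)-\E g(S_i)$. Then $\E\bar f_1^2\bar g_1^2\le9\,\E f^2(S_1)\E g^2(S_1)$, and expanding the product gives
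\[
\E\Big[\Big(\sum_i\bar f_i\Big)^2\Big(\sum_i\bar g_i\Big)^2\Big]\le12n^2\,\E f^2(S_1)\,\E g^2(S_1).
\]
Hence, for $t_1\le t\le t_2$,
\[
\E[(Z_n(t)-Z_n(t_1))^2(Z_n(t_2)-Z_n(t))^2]\le12(t_2-t_1)^2.
\]
This moment bound and the finite-dimensional convergence imply weak convergence in $D[0,1]$ (Billingsley, 1999, Theorem 13.5). The limit is continuous, so Skorokhod's representation gives a space on which $\sup_t|Z_n(t)-Z(t)|\to0$ almost surely. On it we draw the $n$th sample from its conditional law given $Z_n$. Then $\sup_{s\le M}|V_n(s)/v_n-Z(\sigma_n(s))|\toP0$, and \eqref{red} gives the result.

\smallskip\noindent\emph{The case $\theta>1/2$.} Realize the uniform order statistics as $U_{i:n}=\Pi_i/\Pi_{n+1}$, and draw the rest of the sample conditionally on them. With $\nu_n:=n/\Pi_{n+1}\to1$, put
\[
Z_n(t):=\frac{V_n(\nu_nt/k)}{v_n}=\sum_{i:\Pi_i<t}g_n(\nu_n\Pi_i)-\int_0^{\nu_nt}g_n,\qquad0\le t\le Mk/\nu_n.
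\]
On a bounded interval the sum has finitely many terms. By \eqref{g} and dominated convergence, $Z_n\to Z$ uniformly on bounded intervals, almost surely.

By Lemma \ref{L3} and \eqref{g}, for $t_0\ge1$ the oscillation of $V_n/v_n$ on $[t_0/k,M]$ has second moment at most $Kt_0^{1-2\theta+2\epsilon}$. This bound vanishes as $t_0\to\infty$, and so does the oscillation of $Z$ on $[t_0,\infty)$. Therefore $\sup_{t\le Mk/\nu_n}|Z_n(t)-Z(t)|\toP0$. Since $V_n(s_n(x))=v_nZ_n(t_n(x))$ and $V_n(1)=v_nZ_n(k/\nu_n)$, relation \eqref{red} completes the proof.\hfill$\square$

\subsection{Proof of Corollary \ref{C1}}

For fixed $x$, $t_n(x)$ tends in probability to $1$ if $\theta=1/2$, and to $\infty$ if $\theta>1/2$. Thus $Z(t_n(x))\toP Z_*$, uniformly on compact subsets of $(0,\infty)$. This gives the first limit.

Fix $x_1>1$. The supremum of $|\D_n^*|/(\rho v_n)$ over $[1,x_1]$ is at most $|Z_*|+\op(1)$, and $|Z_*|\le\sup|Z|$. On $[x_1,\infty)$ the function $t_n$ decreases continuously to zero. The supremum over that interval therefore differs from $\sup|Z|$ by at most $r(x_1)|Z_*|+\op(1)$. Letting $x_1\to\infty$ gives the second limit. The last assertion follows from Theorem \ref{T1}(i), $v_n\to\infty$ and $\PP(Z_*=0)=0$.\hfill$\square$

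\subsection{Proof of Theorem \ref{T3}}

By \eqref{bias},
\[
\sqrt k(\widehat\gamma_1-\gamma_1)=\int_1^\infty x^{-1}\D_n^*(x)\,dx+\Op(v_n).
\]
Let $x_n:=X_{n:n}/T$. Under \eqref{P}, $\log x_n=\gamma\log k+\Op(1)$. For $x\ge x_n$ we have $\D_n^*=-\sqrt k\,r_n$, so this range contributes
\[
\Op(\sqrt k\,x_n^{-1/\gamma_1})=\Op(k^{\theta-1/2})=\Op(v_n).
\]
The range between $x_n$ and $k^\gamma$ also contributes $\Op(v_n)$, by Corollary \ref{C1}. On $[1,k^\gamma]$ we apply Theorem \ref{T2} and substitute $x=k^{\gamma y}$. This gives
\[
\frac{\sqrt k}{v_n\log k}(\widehat\gamma_1-\gamma_1)=\rho\gamma\int_0^1Z(t_n(k^{\gamma y}))\,dy+\op(1).
\]
Let $0<y<1$. By \eqref{pot} with $\epsilon=0$, $ks_n(k^{\gamma y})$ is of exact order $k^{1-y}$. If $\theta>1/2$, then $t_n(k^{\gamma y})\toP\infty$. Since $Z$ is bounded, the integral tends to $Z_*$. If $\theta=1/2$, then $\sigma_n(s)=\log(ks)/\log k+o(1)$ uniformly on $[1/k,1]$, so $t_n(k^{\gamma y})\toP1-y$. The integral then tends to $\int_0^1Z(t)\,dt$, which is $\mathcal N(0,1/3)$, and $\rho\gamma=\gamma_1/4$.\hfill$\square$

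\subsection{Proof of Theorem \ref{T4}}

For $\beta>0$, put $c_\beta:=(\beta+1/\gamma_1)^{-1}$ and $\phi_\beta(x):=x^{-\beta}(\log x-c_\beta)$. Then $\int_1^\infty\phi_\beta\,dr=0$. Integration by parts gives
\begin{equation}\label{kill}
\int_1^\infty\phi_\beta'(x)\{1-r(x)\}\,dx=0
\end{equation}
and
\[
\sqrt k(H_n-c_{\beta_n})=\frac{\int_1^\infty\phi_{\beta_n}'(x)\D_n(x)\,dx}{1-\beta_n\int_1^\infty x^{-\beta_n-1}P_n(x)\,dx}.
\]
For $x\ge1$ we have $0\le P_n(x)\le1$, and $P_n(x)\toP r(x)$ by Theorem \ref{T1} and \eqref{den}. So the denominator tends to $1-\gamma/\gamma_2=\rho$ in probability.

In the numerator we insert Theorem \ref{T1}(iii). The term in $\zeta_n$ vanishes exactly, because \eqref{kill} holds for every $\beta>0$. Write $\phi:=\phi_{1/\gamma_2}$. For small $\xi>0$ and $\beta$ near $1/\gamma_2$, both $|\phi_\beta'(x)|$ and $|\partial_\beta\phi_\beta'(x)|$ are at most $Kx^{-1-1/\gamma_2+\xi}$ on $[1,\infty)$. Since $1/\gamma_2+\kappa=1/(2\gamma)>0$, this bound is integrable against $1+x^{-\kappa+\xi}$. Up to a constant, the latter function dominates $|b(x)|$, $\E|\Delta(x)|$ and the reciprocal of the weight. Hence the numerator equals
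\[
\int_1^\infty\phi'(x)\Delta(x)\,dx+\lambda\int_1^\infty\phi'(x)b(x)\,dx+\op(1).
\]
By Fubini's theorem for Wiener integrals,
\[
\int_1^\infty\phi'\Delta\,dx=\rho\int_0^1u^{-\theta}\phi(u^{-\gamma})\,dW(u)=-\rho\gamma\int_0^1(1+\log u)\,dW(u),
\]
which is $\mathcal N(0,\rho^2\gamma^2)$. For $\tau_1<0$, put $a:=(1-\tau_1)/\gamma_1$, so that $a+1/\gamma_2=(1-\rho\tau_1)/\gamma$. Then
\[
\int_1^\infty\phi'b\,dx=\frac a{\gamma_1\tau_1}\int_1^\infty\phi(x)x^{-a-1}dx=\frac{\rho^3(1-\tau_1)}{(1-\rho\tau_1)^2},
\]
and the case $\tau_1=0$ follows by continuity.

Finally, $1/\widetilde\gamma_1-1/\gamma_1=1/H_n-1/c_{\beta_n}$ and $c_{\beta_n}\toP\gamma$. Thus
\[
\sqrt k(\widetilde\gamma_1-\gamma_1)=\rho^{-2}\sqrt k(H_n-c_{\beta_n})+\op(1).
\]
This gives the stated mean and the variance $\gamma^2/\rho^4=\gamma_1^2(1+\gamma_1/\gamma_2)^2$.\hfill$\square$

\bigskip\noindent\textbf{Concluding notes}\medskip

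\noindent The condition $\gamma_1<\gamma_2$ is exactly what keeps the tail product-limit process bounded in probability. It is not needed for Gaussian inference at rate $\sqrt k$. By Theorem \ref{T1}, a linear functional of the process is asymptotically normal in every regime, provided it is continuous for the weighted norm and vanishes on $1-x^{-1/\gamma_1}$, and the scaled bias converges. Theorem \ref{T4} is one example. All the results are asymptotic, for fixed $\gamma_1$ and $\gamma_2$. The finite sample behavior of $\widetilde\gamma_1$ and the choice of $k$ have not been studied here.

\section{\textbf{Appendix}}

\noindent We keep the notation of Section 4 and assume \eqref{RV} and \eqref{K}.

\begin{lemma}\label{L1}
The function $h$ is regularly varying at zero with index $-\theta$. In particular, $\pi_n\to0$ and $h_n(s)\to s^{-\theta}$ locally uniformly on $(0,\infty)$. For large $n$ and $0<s\le M$, the supremum and the total variation of $h_n$ on $[s/2,s]$ are at most $Ks^{-\theta-\epsilon}$. Under \eqref{P} one may take $\epsilon=0$, and $s^\theta h_n(s)\to1$ uniformly on $(0,M]$.
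\end{lemma}

\begin{proof}
The function $Q$ is regularly varying at zero with index $-\gamma$, and $C\sim\oG/p$ at infinity. This gives the regular variation of $h$, and Potter's bounds control the supremum. For small $u$, $h(u)$ is the product of the nonincreasing function $p/\oG(Q(u))$ and the monotone function $1/\bF(Q(u))\in[1,2]$. Its variation on $[u/2,u]$ is therefore at most $3h(u/2)$. Under \eqref{P}, $u^\theta h(u)$ has a positive finite limit at zero.
\end{proof}

\begin{lemma}\label{L2}
On a suitable probability space there is a standard Wiener process $W$ such that
\begin{equation}\label{MZ}
\sup_{1/k\le s\le M}\frac{|\alpha_n(s)-W(s)|}{(s/k)^{1/4}+s\sqrt{k/n}}=\Op(1)
\end{equation}
and $\sup_{0<s\le M}\{|\alpha_n(s)|+|W(s)|\}/q(s)=\Op(1)$.
\end{lemma}

\begin{proof}
Mason and van Zwet (1987) construct the uniform empirical process $\mathbb G_n$ together with Brownian bridges $B_n$ such that, for $0\le\nu<1/2$,
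\[
\sup_{1/n\le t\le1/2}n^\nu t^{\nu-1/2}|\mathbb G_n(t)-B_n(t)|=\Op(1).
\]
Take $\nu=1/4$ and write $B_n(t)=\widetilde W_n(t)-t\widetilde W_n(1)$, with $\widetilde W_n$ a Wiener process on $[0,\infty)$. Since $\alpha_n(s)=\sqrt{n/k}\,\mathbb G_n(ks/n)$, we get \eqref{MZ} for the Wiener process $s\mapsto\sqrt{n/k}\,\widetilde W_n(ks/n)$. Drawing the $n$th sample from its conditional law given this process, we may use the same $W$ for all $n$.

The law of the iterated logarithm gives $\sup_{s\le M}|W(s)|/q(s)<\infty$ almost surely. On $[1/k,M]$, the denominator in \eqref{MZ} is at most $K\sqrt s$. On $[\delta/k,1/k]$, we have $|\alpha_n(s)|=\Op(k^{-1/2})=\Op(1)\sqrt s$ uniformly. On $\Omega_\delta$, for $s\le\delta/k$, we have $|\alpha_n(s)|=\sqrt k\,s\le\sqrt s$. The second assertion follows.
\end{proof}

\begin{lemma}\label{L3}
For a deterministic function $f$ and $0\le a<a'\le M$,
\[
\E\sup_{a\le s\le a'}\Big|\int_a^sf\,d\alpha_n\Big|\le2\sqrt k\int_a^{a'}|f|,\qquad\E\sup_{a\le s\le a'}\Big|\int_a^sf\,d\alpha_n\Big|^2\le16\int_a^{a'}f^2.
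\]
\end{lemma}

\begin{proof}
The point process of the $S_i$ has mean measure $k\,ds$, so the first bound is the triangle inequality. For the second, symmetrization with independent random signs $\varepsilon_i$ bounds the left-hand side by
\[
\frac4k\,\E\sup_{a\le s\le a'}\Big|\sum_i\varepsilon_if(S_i)\mathbf 1(a\le S_i<s)\Big|^2.
\]
Given the $S_i$, these sums form a martingale in $s$. Doob's inequality gives the result.
\end{proof}

\noindent Replacing $C_n$ by $C$ is a step in the earlier works as well. The next lemma does it by a conditional moment bound that needs no relation between $\gamma_1$ and $\gamma_2$. Let $m_i:=nC_n(X_i)$. For Woodroofe's estimator put $j(m):=1/m$. For the Lynden-Bell estimator put $j(1):=1$ and $j(m):=-\log(1-1/m)$ for $m\ge2$. With $e_i:=nC(X_i)j(m_i)-1$, define
\[
\widehat V_n(s):=V_n(s)+k^{-1/2}\sum_{i:S_i<s}h_n(S_i)e_i,
\]
and let $R_n$ give mass $k^{-1/2}h_n(S_i)|e_i|$ to each $S_i$.

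\begin{lemma}\label{L4}
For both estimators, \eqref{ER} holds, and \eqref{LV} holds with probability tending to one.
\end{lemma}

\begin{proof}
Condition on $X_i$ and put $\mu:=nC(X_i)$. Then $m_i-1$ is binomial with parameters $n-1$ and $\mu/n$. Let $B$ be binomial with parameters $n$ and $\mu/n$. For any function $f$,
\[
\E[f(m_i)\mid X_i]=\mu^{-1}\E[Bf(B);B\ge1].
\]
It follows that
\[
\E\big[|\mu/m_i-1|\mid X_i\big]\le\mu^{-1}\E|B-\mu|\le\mu^{-1/2}
\]
and
\[
\E[\mu/m_i^2\mid X_i]=\E[1/B;B\ge1]\le\min(1,2/\mu)\le2\mu^{-1/2}.
\]
Since $|j(m)-1/m|\le m^{-2}$, we obtain
\[
\E[|e_i|\mid X_i]\le3\mu^{-1/2}=3\{\pi_nh_n(S_i)/k\}^{1/2}.
\]
The $S_i$ have mean measure $k\,ds$, so \eqref{ER} follows.

Next, let $\chi_n:=\sup_{u\le Mk/n}uh(u)$, which tends to zero. The probability that $m_i=1$ for some $i$ with $S_i\le M$ is at most
\[
\int_0^{Mk}\{1-1/h(t/n)\}^{n-1}dt\le\int_0^\infty e^{-t/(2\chi_n)}dt=2\chi_n\to0.
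\]
Outside this event, and for $s_n(x)\le M$, both estimators satisfy
\[
-\log\bF_n(xT)=\sum_{i:S_i<s_n(x)}j(m_i)=\frac{\pi_n}k\sum_{i:S_i<s_n(x)}h_n(S_i)(1+e_i).
\]
Subtracting $\Lambda(xT)=\pi_n\int_0^{s_n(x)}h_n$ gives \eqref{LV}.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} \textbf{202}, 31--56.

Benchaira, S., Meraghni, D. and Necir, A. (2016a). Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} \textbf{19}, 219--251. arXiv:1507.01548.

Benchaira, S., Meraghni, D. and Necir, A. (2016b). Kernel estimation of the tail index of a right-truncated Pareto-type distribution. \emph{Statist. Probab. Lett.} \textbf{119}, 186--193.

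Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

Cs\"org\H o, M., Cs\"org\H o, S., Horv\'ath, L. and Mason, D.M. (1986). Normal and stable convergence of integral functions of the empirical distribution function. \emph{Ann. Probab.} \textbf{14}, 86--118.

Cs\"org\H o, S. and Mason, D.M. (1986). The asymptotic distribution of sums of extreme values from a regularly varying distribution. \emph{Ann. Probab.} \textbf{14}, 974--983.

Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random truncation. \emph{TEST} \textbf{24}, 207--227.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Haouas, N., Necir, A., Meraghni, D. and Brahimi, B. (2016). A Lynden-Bell integral estimator for the tail index of right-truncated data with a random threshold. arXiv:1611.05147.

Lynden-Bell, D. (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. \emph{Monthly Notices Roy. Astronom. Soc.} \textbf{155}, 95--118.

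Mancer, S., Necir, A. and Benchaira, S. (2021). Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.

Mason, D.M. and van Zwet, W.R. (1987). A refinement of the KMT inequality for the uniform empirical process. \emph{Ann. Probab.} \textbf{15}, 871--884.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

O'Reilly, N.E. (1974). On the weak convergence of empirical processes in sup-norm metrics. \emph{Ann. Probab.} \textbf{2}, 642--651.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} \textbf{13}, 163--177.

Worms, J. and Worms, R. (2016). A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} \textbf{109}, 106--117.

}
\end{document}
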